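# EXACT CONCAVE ALLOCATION VIA THINNED MARGINAL RETURNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A separable concave function of $n$ bounded integer variables is maximized subject to $m$ linear constraints with integer coefficients of size at most $\Delta$. For fixed $m$, a deterministic procedure finds an exact optimum in $n^{m+2+o(1)}\Delta^m$ operations, up to logarithmic factors. Under the Strong Exponential Time Hypothesis, no method polynomial in $n$ has a smaller exponent of $\Delta$. Separable convex inequality constraints with integer increments of size at most $\Delta$ take the same time, plus the time to read the increments.

## 1. Introduction

Fox [8] showed that, with one constraint and concave increasing returns, buying units in order of return per dollar yields undominated allocations. When costs are unequal these allocations skip budgets, and for the exact answer he pointed to dynamic programming. We ask how the work of an exact solution must grow with the size of the costs, for any fixed number of constraints.

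Let there be $n$ activities and $m$ constraints, with integer unit costs of size at most $\Delta$. As far as we know, the best bounds polynomial in $n$ have been of order $\Delta^2$ for one constraint ([3], [13]) and $\Delta^{\Theta(m^2)}$ for $m$ constraints ([6], [7]). We reduce the exponent to $m$. For fixed $m$, and ignoring logarithmic factors, the results are these.

- With linear constraints, $n^{m+2+o(1)}\Delta^m$ operations suffice. If a small probability of error is allowed, $n^{m/2+2+o(1)}\Delta^m$ suffice (Theorem 5). In particular, Fox's problem takes work nearly linear in the largest cost.
- With separable convex constraints, the same bounds hold after adding the number of units available (Theorems 2 and 3).
- Among methods polynomial in $n$, the exponent $m$ is the least possible if the Strong Exponential Time Hypothesis holds (Theorem 6).

The degree in $n$ grows with $m$, so the gain comes when costs are large compared with the number of activities.

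The method is to discard every second marginal return. What remains of an optimal allocation is optimal in the thinned problem, and its cost is half the original cost to within $O(n\Delta)$, however many units it contains. The difficulty is to put the discarded units back without trying $2^n$ combinations.

## 2. Problem

$$(*)\qquad \max\{\phi(x): x\in S,\ C(x)\preceq M\},$$

where $S$ consists of the integer vectors with $0\le x_j\le u_j$, $M\in\mathbb Z^m$, and

$$\phi(x)=\sum_{j=1}^n\phi_j(x_j),\qquad C(x)=\sum_{j=1}^n c_j(x_j)\in\mathbb Z^m .$$

Each $\phi_j$ is real and concave, meaning that its first differences are nonincreasing. Each component of $c_j$ is convex, with integer first differences in $[-\Delta,\Delta]$. The relation $\preceq$ means $\le$ in each component, except that it may mean $=$ in components where every $c_j$ is linear.

We take $\phi_j(0)=0$, $c_j(0)=0$, and $N=\sum u_j\ge1$. Adding empty activities if necessary, we assume $n\ge\max(m,2)$.

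An operation is an evaluation of some $\phi_j$ or $c_j$, an addition, subtraction or comparison of returns, or a step of ordinary integer arithmetic. The symbol $\tilde O$ hides factors polylogarithmic in $n$, $N$, $\Delta$ and $\|M\|_\infty$. A bound containing $o(1)$ is for fixed $m$.

For $1\le k\le u_j$, the *unit* $(j,k)$ has return $\phi_j(k)-\phi_j(k-1)$ and cost $c_j(k)-c_j(k-1)$. We identify an allocation $x$ with the set of units having $k\le x_j$. For any set $X$ of units, $\phi(X)$ and $C(X)$ are its total return and cost, and $X_j$ is its part in activity $j$. Its *key* is

$$\kappa(X)=(\phi(X),|X_1|,\ldots,|X_n|).$$

Keys are compared lexicographically.

An allocation $x$ is *undominated* if $C(y)\preceq C(x)$ and $\phi(y)\ge\phi(x)$ together force $C(y)=C(x)$ and $\phi(y)=\phi(x)$. It is *canonical* if it has the largest key among all allocations $y$ with $C(y)\preceq C(x)$. The feasible allocation with the largest key is canonical and solves $(*)$. Every undominated allocation has the same cost and return as a canonical one.

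If $R$ is a set of units, an *$R$-allocation* is a subset of $R$ consisting of an initial segment of each $R_j$. Thus $x\cap R$ is an $R$-allocation, and distinct $R$-allocations have distinct keys. To *prune* a list of $R$-allocations is to keep, for each cost vector, only the member with the largest key.

## 3. Procedure

Put

$$\nu=\lceil\log_2n\rceil,\quad h=\lceil\sqrt\nu\,\rceil,\quad p=\nu+h,\quad P=2^p,\quad g=h+3,$$

$$\ell=\lceil\log_2(10N)\rceil,\qquad H=(3(p+1)n+1)\Delta .$$

Let $R^s$ be the set of units $(j,k)$ with $k$ divisible by $2^s$. Then $R^\ell$ is empty and $R^0$ contains every unit. The *new units* at level $s$ are those of $R^s\setminus R^{s+1}$. They have $k=(2i+1)2^s$ for some $i\ge0$.

Given *shifts* $\theta_1,\ldots,\theta_n\in\{0,\ldots,P-1\}$, we divide the new units into batches numbered $0,\ldots,P-1$. To find the batch of a unit, write $(i+\theta_j)\bmod P$ with $p$ binary digits and reverse them. For $0\le t\le P$, let $R^{s,t}$ be the union of $R^{s+1}$ and the first $t$ batches, and put

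$$\rho_{s,t}=2^{-s-1}(1+t/P).$$

Let $Z$ be an $R^{s+1}$-allocation. A new unit is *open* for $Z$ if, within its activity, it follows every unit of $Z$ and precedes every unit of $R^{s+1}\setminus Z$. New units alternate with those of $R^{s+1}$, so each activity has at most one open unit. We call $Z$ *light* if no batch contains more than $g$ of its open units.

1. Set $s=\ell-1$. Let the list $\mathcal T$ contain only the empty allocation.
2. Let $\mathcal T'$ be an empty list.
3. Choose shifts for which at least half the members of $\mathcal T$ are light. Move the light members from $\mathcal T$ to a new list $\mathcal L$.
4. For $t=1,\ldots,P$ in turn, replace $\mathcal L$ by the list of all $R^{s,t}$-allocations $Y$ with
$$Y\cap R^{s,t-1}\in\mathcal L,\qquad \|C(Y)-\rho_{s,t}M\|_\infty\le H,$$
and prune it.
5. Add $\mathcal L$ to $\mathcal T'$ and prune $\mathcal T'$. If $\mathcal T$ is not empty, go to step 3.
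6. Set $\mathcal T=\mathcal T'$. If $s=0$, output $\mathcal T$. Otherwise decrease $s$ by one and go to step 2.

One execution of steps 3–5 is a *pass*.

## 4. Variant 1

Randomization permits a smaller $H$. At the start, draw independent uniform *offsets* $\sigma_j\in\{0,\ldots,2^\ell-1\}$, and use $k+\sigma_j$ in place of $k$ in defining $R^s$ and the batches. Report failure if $R^\ell$ is not empty.

At each level make exactly $K=\lceil\log_2(10\ell)\rceil$ passes. In each pass, draw the shifts independently and uniformly, and copy the light members of $\mathcal T$ to $\mathcal L$ without removing them. In step 4 use

$$H=\Delta+\left\lceil 3(p+1)\Delta\sqrt{2n\Lambda}\right\rceil,\qquad \Lambda=\ln(20m\ell KP).$$

## 5. Variant 2

Suppose there is one inequality constraint, unit costs are positive, and all budgets up to $M$ are wanted. Then batches are unnecessary.

Begin with no units and with the empty allocation. For $j=n,\ldots,1$, and for each $j$ for $s=\ell-1,\ldots,0$, add the new units of level $s$ in activity $j$ alone. After each addition, extend the listed allocations in all possible ways, discard those costing more than $M$, and prune.

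## 6. Analysis

**Lemma 1.** Let $x$ be canonical and $R$ any set of units. Then $X=x\cap R$ has the largest key among the $R$-allocations $Y$ with $C(Y)\preceq C(X)$.

*Proof.* Suppose that some such $Y$ has $\kappa(Y)>\kappa(X)$. Put $V=(x\setminus R)\cup Y$. Keys and costs are additive, so $\kappa(V)>\kappa(x)$ and $C(V)\preceq C(x)$.

Let $y$ be the allocation with $y_j=|V_j|$. Passing from $V$ to $y$ replaces units by earlier units of the same activity. By concavity this does not lower the return. By convexity it raises no component of the cost, and it leaves the linear components unchanged. Hence $\kappa(y)>\kappa(x)$ and $C(y)\preceq C(x)$, a contradiction.||

**Lemma 2.** For any allocation $x$, any shifts and offsets, and any activity $j$,

$$\left\|C\big((x\cap R^{s,t})_j\big)-\rho_{s,t}\,c_j(x_j)\right\|_\infty\le3(p+1)\Delta .$$

*Proof.* Fix one component of the cost, and let $a_1\le\cdots\le a_r$ be its values on the first $r=x_j$ units. We may assume $r\ge1$. Consider a residue class modulo $Q$. Let $D_k$ be the number of its members in $\{1,\ldots,k\}$, less $k/Q$, so that $|D_k|\le1$. Summation by parts gives

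$$\sum_{k\le r,\ k\text{ in the class}}a_k-\frac1Q\sum_{k\le r}a_k=D_ra_r+\sum_{k<r}D_k(a_k-a_{k+1}).$$

The $a_k$ are monotone and lie in $[-\Delta,\Delta]$, so the right side is at most $3\Delta$ in absolute value.

It remains to split the indices $k$ of $R^{s,t}_j$ into at most $p+1$ disjoint residue classes whose reciprocal moduli sum to $\rho_{s,t}$. The set $R^{s+1}_j$ is one class, with modulus $2^{s+1}$. By the binary expansion of $t$, the set $\{0,\ldots,t-1\}$ splits into at most $p$ blocks of the form $\{b2^e,\ldots,(b+1)2^e-1\}$. Such a block fixes the leading $p-e$ digits of the batch number, and hence the last $p-e$ digits of $i+\theta_j$. Its units therefore form one class with modulus $2^{s+1}P/2^e$. The reciprocals sum to $2^{-s-1}(1+t/P)$.||

Reversing digits to spread points evenly is due to van der Corput [17].

**Lemma 3.** Under independent uniform shifts, a given $R^{s+1}$-allocation is light with probability greater than $1/2$. Shifts as required in step 3 can be found deterministically in $O(nP|\mathcal T|)$ operations.

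*Proof.* Put $q=2^h$. Then $P\ge qn$ and

$$q^{g+1}=2^{h^2+4h}\ge2^{\nu+h+3}=8P .$$

Let $\Psi(Z)=\sum_b q^{o_b}$, where $o_b$ is the number of open units of $Z$ in batch $b$. If $Z$ is not light, then $\Psi(Z)\ge8P$.

Choose the shifts one at a time, counting only the open units of activities already treated. Initially $\Psi(Z)=P$. A uniform $\theta_j$ puts the open unit of activity $j$, if there is one, in a uniform batch. In expectation this multiplies $\Psi(Z)$ by at most $1+q/P$. The final expectation is at most $P(1+q/P)^n<3P$, and Markov's inequality gives the first assertion.

For the second, choose each $\theta_j$ to minimize $\sum_{Z\in\mathcal T}\Psi(Z)$. A table of the current numbers $q^{o_b}$ lets us compare the $P$ choices in $O(P|\mathcal T|)$ operations. The minimum is no larger than the average, so the final sum is below $3P|\mathcal T|$. Fewer than $3|\mathcal T|/8$ members then fail to be light.||

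**Theorem 1.** The output of the procedure contains every canonical allocation $x$ with $\|C(x)-M\|_\infty\le\Delta$. With $W=(2H+1)^m$, the number of operations is

$$O\big(m\,\ell\,(N+nP2^gW)\log W\big).$$

*Proof.* Fix such an $x$. Since $\rho_{s,t}\le1$, summing Lemma 2 over $j$ gives, for all shifts,

$$\|C(x\cap R^{s,t})-\rho_{s,t}M\|_\infty\le3(p+1)n\Delta+\Delta=H .$$

Suppose that $x\cap R^{s+1}\in\mathcal T$ when level $s$ begins, as is true for $s=\ell-1$. In some pass this member enters $\mathcal L$. If $x\cap R^{s,t-1}\in\mathcal L$, then step 4 lists $x\cap R^{s,t}$, by the inequality above. By Lemma 1, no pruning removes it, either there or in step 5. Hence $x\cap R^s\in\mathcal T$ when the level ends. At $s=0$ this is the first assertion.

A pruned list has at most $W$ members. Each pass removes at least half of $\mathcal T$, so a level has at most $1+\log_2W$ passes. We store a member by its cost, its return, and its last unit in each activity. At the start of a pass we tabulate the partial sums of returns and costs along each activity within each batch. This takes $O(m(N+nP))$ operations.

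Now consider extending $Y\in\mathcal L$ by one batch, and put $Z=Y\cap R^{s+1}$. Within each activity, a unit of the batch that precedes a unit of $Z$ must be taken. One that follows a unit of $R^{s+1}\setminus Z$ must be left. Only the open units of $Z$ are optional. Since $Z$ is light, there are at most $2^g$ extensions.

Using the partial sums and an array indexed by cost, each extension is formed and compared with its rival in $O(mn)$ operations. Thus step 4 takes $O(mnP2^gW)$ operations in a pass. By Lemma 3, this bound covers step 3 as well, and it plainly covers step 5.||

**Corollary 1.** Suppose there is one inequality constraint, unit costs are positive, and $x'$ is undominated. One run with $M=C(x')$ finds an allocation for every undominated pair of cost and return whose cost lies in $[M,M+\Delta]$.

*Proof.* By Theorem 1, all these pairs are represented in the output. Scan the members by increasing cost from $M$ to $M+\Delta$, retaining those whose return exceeds all returns scanned before. A dominated member in this range is dominated either by one of the represented pairs or by an allocation costing less than $M$. In the second case it is also dominated by $x'$. So the scan removes exactly the dominated members.||

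Successive allocations of Fox's marginal analysis differ in cost by at most $\Delta$. One run therefore fills the whole gap between them.

**Theorem 2.** Problem $(*)$ can be solved deterministically in

$$\tilde O\big(N+n^{m+2+o(1)}\Delta^m\big)$$

operations for fixed $m$, and in $\tilde O(N)\,(n\Delta)^{O(m)}$ operations for arbitrary $m$.

*Proof.* For each inequality constraint $i$, replace $M_i$ by $\min(M_i,N\Delta)$, which leaves the feasible set unchanged. Then add an idle activity with $2N$ units, each having return zero, cost $\Delta$ in constraint $i$, and no other cost. Deleting the idle units from an optimum of the enlarged problem gives an optimum of the original one.

If the problem is feasible, let $x$ be the feasible allocation of the enlarged problem with the largest key. We claim that its slack in constraint $i$ is less than $\Delta$. If an idle unit for $i$ is unused, a slack of at least $\Delta$ would let us add it and increase the key. If all are used, then $C_i(x)\ge2N\Delta-N\Delta\ge M_i$, and the slack is zero.

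Thus $\|C(x)-M\|_\infty\le\Delta$. By Theorem 1, $x$ is the feasible member of the output with the largest key. If the output has no feasible member, the problem is infeasible.

The enlarged problem has at most $2n$ activities and $(2m+1)N$ units. Finally, $P2^g=n\,2^{O(\sqrt{\log n})}$ and $W=(O(n\Delta\log n))^m$, which gives both bounds.||

**Theorem 3.** With idle activities added as above, Variant 1 solves $(*)$ with probability at least $0.7$. For fixed $m$ it uses

$$\tilde O\big(N+n^{m/2+2+o(1)}\Delta^m\big)$$

operations.

*Proof.* An infeasible problem is always reported as such. Otherwise let $x$ be as in the last proof. It does not depend on the random choices. All parameters now refer to the enlarged problem. The proof of Theorem 1 applies unless one of three events occurs.

First, $R^\ell$ may be nonempty. This has probability at most $N2^{-\ell}\le0.1$.

Second, at some level $x\cap R^{s+1}$ may be light in none of the passes. Conditionally on the offsets, Lemma 3 bounds this probability by $\ell2^{-K}\le0.1$.

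Third, some $x\cap R^{s,t}$ may fail the cost test in step 4. Fix the level, the pass, $t$, and a component of the cost. Each unit lies in $R^{s+1}$ with probability $2^{-s-1}$. With the same probability it is new, and its batch is then uniform. So it lies in $R^{s,t}$ with probability $\rho_{s,t}$.

The deviations in Lemma 2 therefore have mean zero. They are independent for different $j$ and bounded by $B=3(p+1)\Delta$. By Hoeffding's inequality, their sum exceeds $B\sqrt{2n\Lambda}$ in absolute value with probability at most $2e^{-\Lambda}$. There are $m\ell KP$ sums to consider, so the third event also has probability at most $0.1$.

The operation count is that of Theorem 1, with $K$ in place of $\log W$ and with the smaller $H$.||

Repeating the variant and keeping the best feasible answer makes the probability of error fall geometrically.

**Theorem 4.** With one convex inequality constraint, positive integer unit costs and $M\ge1$, Variant 2 finds every undominated pair of cost and return with cost at most $M$. It uses $O(N+nM\ell)$ operations.

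*Proof.* Let $x$ be canonical with $C(x)\le M$. Every subset of $x$ costs at most $M$, so by Lemma 1 its restrictions survive every step. A final scan by increasing cost removes the dominated members.

There are $n\ell$ steps, and each list has at most $M+1$ members. A member has at most one open unit, hence at most two extensions. The partial sums take $O(N)$ operations in all.

While treating activity $j$, store with each member its cost, its return, its last unit in $j$, and a pointer to its part in activities $j+1,\ldots,n$. That part belongs to the pruned list with which activity $j$ began. Two candidates with the same cost and the same last unit in $j$ therefore coincide. So keys can be compared in constant time.||

For linear costs, a bound $O(nM)$ was known, apart from reading and sorting the data; see Axiotis and Tzamos [2]. For convex costs, the usual recursion takes $O(NM)$ operations.

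Several ingredients have precedents. Pruned lists of partial allocations appear in Kettelle [14]. Frederickson and Johnson [9] sample sorted columns at regular intervals in the selection problem that arises when costs are equal. Dynamic programs have been confined near proportional cost by the Steinitz lemma [7], by halving solutions of linear problems [12], and by random ordering [10]. Random ordering of all $N$ units permits a deviation of order $\sqrt N\Delta$, whereas the bound in Lemma 2 does not involve $N$.

## 7. Linear Constraints

When $C(x)=Ax$, we need not read all the units. We use a scaling argument of the kind given by Hochbaum and Shanthikumar [11] and in [6].

Put $\gamma=(2m\Delta+1)^m$. Eisenbrand, Hunkenschröder and Klein [5] prove that every element of the Graver basis of $A$ has $\ell_1$-norm at most $\gamma$. Consequently every integer solution of $Az=0$ is a sum of nonzero integer solutions, each of $\ell_1$-norm at most $\gamma$, all lying in one closed orthant with $z$.

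**Lemma 4.** Let $f$ be separable and concave on an integer box containing $0$, and let $F$ be the set of points of the box with $Az=0$. Suppose that $0$ maximizes $f$ among the points of $F$ whose components are all even. Then some maximizer of $f$ on $F$ has $\|z\|_1\le n\gamma$.

*Proof.* Take a maximizer $z$ of least $\ell_1$-norm and decompose it as above. Suppose there are more than $n$ summands. They are linearly dependent modulo 2, so some nonempty subfamily has a sum $v\ne0$ with even components. Each $v_j$ lies between $0$ and $z_j$. Hence $v$ and $z-v$ belong to $F$, and concavity gives

$$f(v)+f(z-v)\ge f(0)+f(z).$$

Since $f(v)\le f(0)$, the point $z-v$ is a maximizer of smaller norm, a contradiction.||

**Theorem 5.** For fixed $m$ and linear constraints, $(*)$ can be solved deterministically in

$$\tilde O\big(n^{m+2+o(1)}\Delta^m\big)$$

operations. It can be solved with probability at least $0.99$ in

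$$\tilde O\big(n^{m/2+2+o(1)}\Delta^m\big)$$

operations.

*Proof.* Let $U$ bound all $u_j$ and $|M_i|$. Turn the inequalities into equations by slack variables bounded by $U'=(n\Delta+1)U$.

Suppose first that a feasible point $y$ is known. For decreasing $s$ we find a best feasible point $y^s$ in $y+2^s\mathbb Z^n$, where $n$ now counts all variables. When $2^s>U'$, we may take $y^s=y$.

Given $y^{s+1}$, substitute $x=y^{s+1}+2^sz$. The objective is separable and concave in $z$, and the constraints become $Az=0$ together with bounds. The point $z=0$ is best among feasible points with even components. By Lemma 4, we may impose $|z_j|\le n\gamma$. After translation, this is an instance of $(*)$ with at most $2n^2\gamma$ units, which is $O(n^2\Delta^m)$.

Solve it by Theorem 2 or 3. After $O(\log U')$ such steps we reach the optimum $y^0$. In the randomized case, $O(\log\log U')$ repetitions of each step give the stated probability.

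To find a first feasible point, add for each equation an artificial variable with range $[0,|M_i|]$ and coefficient $\pm1$ according to the sign of $M_i$. A feasible point is obtained by setting these at their upper bounds and all other variables at zero. Maximize the negative of their sum by the method just given. The maximum is zero exactly when the original problem is feasible. At most $2m$ variables have been added in all.||

**Corollary 2.** Fox's problem, with concave returns and one linear constraint having integer costs in $\{1,\ldots,\Delta\}$, can be solved deterministically in $\tilde O(n^{3+o(1)}\Delta)$ operations. It can be solved with probability at least $0.99$ in $\tilde O(n^{5/2+o(1)}\Delta)$ operations.

*Proof.* Take $m=1$ and $u_j=\lfloor M/c_j(1)\rfloor$ in Theorem 5.||

The algorithms of Bringmann [3] and Jin [13] take $\tilde O(N+\Delta^2)$ operations on $N$ units, and that of He and Xu [10] takes $\tilde O(N^{3/2}\Delta)$. Corollary 2 is below the quadratic bound whenever $n\le\Delta^{2/5-\epsilon}$. The quadratic bound is conditionally optimal when $n$ is unrestricted [4].

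**Corollary 3.** For arbitrary $m$, if the constraints are linear and $A$ has $d$ distinct columns, then $(*)$ can be solved deterministically in $\tilde O(n^2)\,(2dm\Delta)^{O(m)}$ operations.

*Proof.* In each subproblem in the proof of Theorem 5, pool the units of all activities sharing a column. Sort each pool by nonincreasing return, preserving the order within each activity. The best way to buy $k$ units from a pool is to take its first $k$. So each pool may be treated as one concave activity. There are at most $d+2m$ pools and $O(n^2\gamma)$ units. Apply the second bound of Theorem 2.||

Whether $(2m\Delta)^{O(m)}$ times a fixed polynomial in $n$ suffices for all bounded integer programs is a question arising from [7]; see also Rohwedder and Węgrzycki [16]. We do not settle it. Corollary 3 gives an affirmative answer, even for concave returns, whenever the number of distinct columns is polynomial in $m$ and $\Delta$. This includes all matrices with at most a fixed number $r$ of nonzero entries per column, since then $d\le(2m\Delta+1)^r$.

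Concavity cannot be dropped from Theorem 5 unless P = NP. Take $m=1$ and all unit costs equal to one, and let $\phi_j(k)$ be $a_j$ for $k\ge a_j$ and zero otherwise. The optimum equals $M$ exactly when some subset of the $a_j$ sums to $M$.

## 8. Lower Bound

Abboud, Bringmann, Hermelin and Shabtay [1] prove the following under the Strong Exponential Time Hypothesis. For every $\epsilon>0$ there is a $\delta>0$ such that subset sum with $n$ numbers and target $b$ cannot be solved in time $O(b^{1-\epsilon}2^{\delta n})$. We transfer this to $(*)$ by splitting numbers into digits, a standard device also used in [12].

**Theorem 6.** Fix $m\ge1$ and $0<\epsilon<1$. If the Strong Exponential Time Hypothesis holds, no deterministic algorithm solves $(*)$ in time $n^{O(1)}\Delta^{m-\epsilon}$. This is so even when every $u_j=1$ and all costs and returns are nonnegative integers at most $m\Delta$.

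*Proof.* Let $a_1,\ldots,a_n\le b$ be an instance of subset sum, and put $\Delta=\lfloor b^{1/m}\rfloor+1$. Let $a_{ij}$ and $b_i$, $i=1,\ldots,m$, be the digits of $a_j$ and $b$ in base $\Delta$, least significant first.

A zero-one vector satisfies $\sum a_jx_j=b$ exactly when there are carries $e_1,\ldots,e_{m-1}\in\{0,\ldots,n\}$, with $e_0=e_m=0$, such that

$$\sum_ja_{ij}x_j=b_i+\Delta e_i-e_{i-1},\qquad i=1,\ldots,m .$$

For each choice of carries, call the left sides $C_i(x)$ and the right sides $M_i$. Maximize $\sum_iC_i(x)$ subject to $C(x)\le M$. The equations are solvable exactly when the maximum is $\sum_iM_i$.

There are $(n+1)^{m-1}$ choices. The supposed algorithm would therefore solve subset sum in time $n^{O(1)}b^{1-\epsilon/m}$, contrary to [1].||

The same proof applies to randomized algorithms under the randomized form of the hypothesis. Subject to the hypothesis, then, concave returns and large ranges need no higher power of $\Delta$ than zero-one variables do.

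## 9. Application 1

In the flyaway-kit problem, the expected shortage cost of each item is convex in the number stocked ([8], Section 9). Suppose the kit is limited in both weight and volume, and that these are positive integers at most $\Delta$ for each item. Theorem 5 with $m=2$ finds an optimal kit in $\tilde O(n^{4+o(1)}\Delta^2)$ operations. The bound of [7], applied to the individual units, carries a factor $\Delta^{m(m+1)}=\Delta^6$.

Theorem 5 likewise solves the series redundancy problem with a fixed number of linear resource limits, studied by Proschan and Bray [15], when resource use is integral. If each component of stage $j$ fails with probability $\pi_j\in(0,1)$, the return from $k$ spares is $\log(1-\pi_j^{k+1})$, which is concave in $k$.

## 10. Application 2

Consider a zero-one knapsack problem with $N$ items, real profits, and positive integer weights at most $\Delta$. Suppose the items are arranged in $n$ chains, along each of which weight never falls and profit never rises. Some optimal packing takes an initial segment of every chain. The problem is therefore an instance of $(*)$ with one convex constraint.

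Theorem 2 solves it in $\tilde O(N+n^{3+o(1)}\Delta)$ operations. Theorem 4 solves it for all capacities up to $M$ in $\tilde O(N+nM)$ operations.

Items of equal weight can be sorted into a chain, and so can items of equal profit. Hence $n$ may be taken to be the number of distinct weights or the number of distinct profits, whichever is smaller.

## REFERENCES

1. Abboud, A., K. Bringmann, D. Hermelin and D. Shabtay, "SETH-Based Lower Bounds for Subset Sum and Bicriteria Path," *ACM Transactions on Algorithms*, Vol. 18 (2022).

2. Axiotis, K. and C. Tzamos, "Capacitated Dynamic Programming: Faster Knapsack and Graph Algorithms," *Proceedings of ICALP*, 2019.

3. Bringmann, K., "Knapsack with Small Items in Near-Quadratic Time," *Proceedings of STOC*, 2024.

4. Cygan, M., M. Mucha, K. Węgrzycki and M. Włodarczyk, "On Problems Equivalent to (min,+)-Convolution," *ACM Transactions on Algorithms*, Vol. 15 (2019).

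5. Eisenbrand, F., C. Hunkenschröder and K.-M. Klein, "Faster Algorithms for Integer Programs with Block Structure," *Proceedings of ICALP*, 2018.

6. Eisenbrand, F., C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Levin and S. Onn, "An Algorithmic Theory of Integer Programming," arXiv:1904.01361, 2019.

7. Eisenbrand, F. and R. Weismantel, "Proximity Results and Faster Algorithms for Integer Programming Using the Steinitz Lemma," *ACM Transactions on Algorithms*, Vol. 16 (2020).

8. Fox, B., "Discrete Optimization via Marginal Analysis," P-3288, The RAND Corporation, Santa Monica, California, January 1966.

9. Frederickson, G. N. and D. B. Johnson, "The Complexity of Selection and Ranking in X + Y and Matrices with Sorted Columns," *Journal of Computer and System Sciences*, Vol. 24 (1982), pp. 197–208.

10. He, Q. and Z. Xu, "Simple and Faster Algorithms for Knapsack," *Proceedings of SOSA*, 2024.

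11. Hochbaum, D. S. and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization," *Journal of the ACM*, Vol. 37 (1990), pp. 843–862.

12. Jansen, K. and L. Rohwedder, "On Integer Programming, Discrepancy, and Convolution," *Mathematics of Operations Research*, Vol. 48 (2023), pp. 1481–1495.

13. Jin, C., "0-1 Knapsack in Nearly Quadratic Time," *Proceedings of STOC*, 2024.

14. Kettelle, J. D., Jr., "Least-Cost Allocations of Reliability Investment," *Operations Research*, Vol. 10 (1962), pp. 249–265.

15. Proschan, F. and T. A. Bray, "Optimum Redundancy under Multiple Constraints," *Operations Research*, Vol. 13 (1965), pp. 800–814.

16. Rohwedder, L. and K. Węgrzycki, "Fine-Grained Equivalence for Problems Related to Integer Linear Programming," *Proceedings of ITCS*, 2025.

17. van der Corput, J. G., "Verteilungsfunktionen I," *Proceedings of the Royal Academy of Sciences at Amsterdam*, Vol. 38 (1935), pp. 813–821.
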